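\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rs}{\mathcal{R}}
\newcommand{\bts}{\textit{bts}}
\newcommand{\btsp}{\ensuremath{\textit{bts}^{+}}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\pa}{\mathsf{par}}
\newcommand{\new}{\mathsf{new}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\dep}{\mathsf{depth}}
\newcommand{\sk}[1]{\langle #1\rangle}
\newcommand{\tr}{{\downarrow}}
\newcommand{\p}[1]{\mathtt{#1}}

\title{Do My Sticky Rules Have Tree-Like Finitely Universal Models?\\
With Single Heads and No Constants, One Can Decide This}
\author{Claude}
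\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Query answering under existential rules is decidable when every database has a model of finite treewidth that is finitely universal, meaning that it satisfies only the entailed conjunctive queries. This condition covers the usual versions of the class \bts. It is undecidable, even within some classes of rules with decidable query entailment. We ask whether it becomes decidable for sticky rules, a standard class that does not guarantee it. We answer positively for constant-free single-head sticky rules, through an effective dichotomy: either every database has a finitely universal model of polynomial treewidth, or on some database all finitely universal models contain an infinite biclique. The same tools decide all-instance core chase termination for constant-free sticky rules with arbitrary heads. For weakly sticky rules, both problems are undecidable.
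\end{abstract}

\section{Introduction}

Existential rules allow queries over a database to take domain knowledge into account. Entailment of Boolean conjunctive queries (BCQs) under such rules is undecidable, and much of the field rests on three sufficient conditions for decidability \cite{BLMS,CGK}: termination of the chase, first-order rewritability (\textit{fus}), and the existence of suitable tree-like models (\bts). Each defines an \emph{abstract} class, whose membership problem is undecidable.

Larroque and Mani\`ere \cite{LM} asked whether these classes become \emph{concrete} inside every concrete class with decidable BCQ entailment. From simulations of counter machines, they built such a class in which neither chase termination nor \bts{} membership is decidable. The question must therefore be settled class by class, starting with guarded rules \cite{CGK} and sticky rules \cite{CGP}.

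For chase termination, much is known. For single-head sticky rules, it is decidable for the oblivious and semi-oblivious chases \cite{CP} and for the restricted chase \cite{GMP}. For the core chase, it is decidable for guarded and linear rules \cite{Hernich,LMTU}, and \cite{LM} lists the sticky case as open. As for \bts, guarded rules always belong to it. Sticky rules can form Cartesian products, so they may or may not, and we know of no earlier procedure that tells which. The difficulty is that a product built by the chase can be redundant.

\begin{example}
Consider the sticky rules
\[
\p N(x)\to\exists y\,\p S(x,y),\quad \p S(x,y)\to\p N(y),\quad
\p N(x)\to\exists z\,\p C(x,z),\quad \p C(x,z),\p N(y)\to\p C(y,z).
\]
On $\{\p N(a)\}$, the oblivious chase contains an infinite biclique. Merging all witnesses for $z$ gives a universal model of treewidth~$2$. If the third rule is replaced by $\p N(x)\to\exists z\,\p O(x,z)$ and $\p O(x,z)\to\p C(x,z)$, the biclique becomes unavoidable.
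\end{example}

Several versions of \bts{} are in use. One may bound the treewidth of a monotone chase, of some universal model, or of the instances along a core chase sequence. Baget, Mugnier and Rudolph \cite{BMR} showed that the last two conditions are incomparable. All three give every database a \emph{finitely universal} model of finite treewidth, which suffices to decide BCQ entailment \cite{BMR,FLOR}. We take this common consequence as our definition, and write \btsp{} for it.

Call a rule \emph{clique-headed} if any two of its frontier variables occur together in a head atom. Every single-head rule is clique-headed.

\begin{theorem}\label{thm:main}
The following hold for finite sets of constant-free rules.
\begin{enumerate}
\item For sticky clique-headed rules, \btsp{} membership is decidable. Moreover, either every database $D$ has a finitely universal model of treewidth polynomial in $|D|$, or there is a database all of whose finitely universal models contain an infinite biclique.
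\item For sticky rules with arbitrary heads, termination of the core chase on all databases is decidable.
\item For weakly sticky single-head rules, both problems are undecidable.
\end{enumerate}
\end{theorem}

Point~1 is the main result, and Point~2 is a by-product of its proof. Point~3 shows that, for \btsp{} and the core chase, the phenomenon found in \cite{LM} already occurs in a standard class.

Section~\ref{sec:sketches} introduces a form of the chase whose derivations can be restricted to any set of terms. Section~\ref{sec:pump} shows that a pattern whose occurrence needs a long enough derivation can be forced to occur infinitely often. Section~\ref{sec:decide} bounds the treewidth when no rule combines two such patterns, and gives the algorithms. Section~\ref{sec:weak} proves Point~3.

Several ideas have precedents. That sticky rules behave like joinless ones once the joined terms are fixed is used in \cite{GM}. Feeding a derivation with independent database atoms resembles the caterpillars of \cite{GMP}, and comparing parts of a core by their types is the method of \cite{Hernich,LMTU}. Our limit models are related to those of \cite{BMR} and to positively closed models \cite{BP}. Our closure operator is modelled on Hrushovski's self-sufficient closure \cite{Hru}.

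\section{Preliminaries}

\paragraph{Atoms and rules}
We write $\dom(F)$ for the set of terms of a set $F$ of atoms. A \emph{homomorphism} from $F$ to $F'$ is a map $h$ on $\dom(F)$ with $h(F)\subseteq F'$. It is \emph{over} a set of terms, or of atoms, if it moves no term of that set. It is an \emph{embedding} if it is injective and $h(F)$ contains all atoms of $F'$ on $h(\dom(F))$.

A \emph{rule} has the form $B\to\exists\bar z\,H$, where the \emph{body} $B$ and the \emph{head} $H$ are finite non-empty sets of constant-free atoms. Its \emph{frontier} consists of the variables common to $B$ and $H$.

\paragraph{Models and the chase}
Fix a finite rule set $\rs$. A \emph{database} $D$ is a finite set of atoms over the predicates of $\rs$, whose terms are read as constants. A \emph{model of $D$} is a set of atoms that contains $D$ and satisfies $\rs$. It is \emph{universal} if it maps over $D$ to every model of $D$, and \emph{finitely universal} if each of its finite subsets does.

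A \emph{chase prefix} of $D$ results from finitely many rule applications, with fresh terms for the existential variables. A finite set of atoms maps over $D$ to every model of $D$ if and only if it maps over $D$ to some chase prefix. The core chase terminates on $D$ if and only if $D$ has a finite universal model \cite{DNR}.

\paragraph{\btsp}
Treewidth and bicliques refer to the graph in which two terms are adjacent when they share an atom. An \emph{infinite biclique} is a subgraph $K_{\omega,\omega}$, and it forces infinite treewidth. If all finite subgraphs of a graph have treewidth at most $k$, so does the graph \cite{Thomas}. The set $\rs$ is \btsp{} if every database has a finitely universal model of finite treewidth.

\paragraph{Stickiness}
The set $\rs$ is \emph{sticky} if some body variables of each rule can be declared \emph{sticky} so that:
\begin{itemize}
\item every variable that occurs twice in a body is sticky;
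\item if $x$ is sticky in a rule and $\eta$ is a head atom of that rule, then $x$ occurs in $\eta$, and every body atom of $\rs$ with the predicate of $\eta$ has a sticky variable at some position where $\eta$ has $x$.
\end{itemize}
This restates the usual definition \cite{CGP,GMP}, with the unmarked variables as the sticky ones. Until Section~\ref{sec:weak}, $\rs$ is sticky, and $w\geq2$ bounds the arities and the number of variables per rule.

\section{Sketches}\label{sec:sketches}

A useful term may have been derived from redundant ones. We want to forget the redundant terms and still have a derivation of what remains. To this end, we allow a symbol $*$ as an argument, to be read as ``some term''. It is not itself a term, and all maps fix it.

\subsection{Derivations with Forgotten Terms}

A \emph{weakening} of an atom replaces zero or more argument occurrences by $*$. An atom is \emph{full} if it has no star. It is \emph{legal} if it is full, or if some body atom with the same predicate has non-sticky variables at all its starred positions. An atom with a legal weakening is legal. The second condition of stickiness gives the following, for every assignment $\pi$ of terms and stars to the variables of a rule:
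\begin{equation}\tag{S}\label{S}
\text{if $\pi(\eta)$ is legal for some head atom $\eta$, then $\pi$ stars no sticky variable.}
\end{equation}

\begin{definition}
A \emph{step} $\sigma$ is a rule $B\to\exists\bar z\,H$ with an assignment $\pi$ that stars no sticky variable, stars every body variable outside the frontier, and sends the unstarred variables of $\bar z$ to distinct terms not otherwise used.

The terms assigned to frontier, sticky and existential variables form the sets $\pa(\sigma)$ of \emph{parents}, $\st(\sigma)$ and $\new(\sigma)$, respectively. The \emph{output} $\out(\sigma)$ is the set of legal atoms of $\pi(H)$. A new term absent from the output is always replaced by $*$. The step is \emph{silent} if $\new(\sigma)=\emptyset$, and \emph{full} if $\pi(H)$ has no star. It is \emph{applicable} to $F$ if $\pi(B)\subseteq F$ and $\new(\sigma)\cap\dom(F)=\emptyset$.
\end{definition}

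The atoms of $\pi(B)$, which we call the body of the step, are always legal.

\begin{definition}
A \emph{sketch} is a set of legal atoms that contains their legal weakenings and the outputs of all applicable silent steps. The least sketch containing $F$ is $\sk F$. For $\sigma$ applicable to a sketch $N$, let $N+\sigma=\sk{N\cup\out(\sigma)}$.

If $N$ is finite and $A=N+\sigma_1+\dots+\sigma_q$ with $q\geq0$ and no $\sigma_i$ silent, then $\sigma_1,\dots,\sigma_q$ is a \emph{derivation} of $A$ from $N$. We call $A$ an \emph{extension} of $N$, and write $N\leq A$.
\end{definition}

Let $X$ be a set of terms. The \emph{restriction} $A|X$ consists of the atoms of $A$ whose terms lie in $X$. The \emph{trace} $F\tr X$ is obtained from $F$ by starring all terms outside $X$ and keeping the legal results. For a sketch, the two coincide. If $\st(\sigma)\subseteq X$, then starring all terms outside $X$ in $\sigma$ gives a step $\sigma|X$.

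\begin{lemma}\label{lem:calc}
Let $\sigma_1,\dots,\sigma_q$ derive $A$ from $N$.
\begin{enumerate}[label=(\alph*)]
\item $\sk F|X=\sk{F\tr X}$, and $h(\sk F)\subseteq\sk{h(F)}$ for every map $h$ on terms.
\item \emph{(Restriction.)} The steps $\sigma_i|X$ that are defined and not silent derive $A|X$ from $N|X$. In particular, $A|\dom(N)=N$.
\item \emph{(Pushout.)} Let $h$ be a homomorphism from $N$ to a finite sketch $N'$. Rename the new terms apart from $N'$, and let $h$ fix them. Then the steps $h(\sigma_i)$ derive $\sk{N'\cup h(A)}$ from $N'$.
\item If a set $J$ of full atoms satisfies $\rs$, then $\sk J$ consists of the legal weakenings of its atoms, and every homomorphism $N\to\sk J$ extends to $A$.
\item Every chase prefix $D^+$ of $D$ satisfies $\sk D\leq\sk{D^+}$. Every extension of $\sk D$ consists of weakenings of atoms of some chase prefix, called a \emph{filling} of that extension.
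\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g$ send terms to terms or to $*$. We show by induction on $\alpha\in\sk F$ that $g(\alpha)$, if legal, lies in the sketch generated by the legal atoms of $g(F)$. If $\alpha$ weakens $\alpha_0$, then $g(\alpha)$ weakens $g(\alpha_0)$, which is thus legal. If $\alpha$ is output by a silent step with assignment $\pi$, then $g\pi$ defines a silent step by \eqref{S}, and the induction hypothesis applies to its body. This proves both left-to-right inclusions. The remaining inclusion holds because $\sk F|X$ is a sketch containing $F\tr X$.

(b) By (a), $(N+\sigma)|X$ is generated by $N|X$ and $\out(\sigma)\tr X$. If $\st(\sigma)\not\subseteq X$, this trace is empty by \eqref{S}. Otherwise it equals $\out(\sigma|X)$, and the body of $\sigma|X$ lies in $N|X$. Now use induction on $q$.

(c) The step $h(\sigma)$ has the same stars as $\sigma$, so its body and output are the images of those of $\sigma$. Apply (a).

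(d, e) Suppose that the body of a step consists of weakenings of atoms of $J$. Each starred variable occurs only once in the body, so the stars can be filled to give a homomorphism from the rule body to $J$. If $J$ satisfies $\rs$, this homomorphism extends to the head, which proves (d). To build a filling, apply the rule to this homomorphism instead, keeping the names of the new terms, for every step used, silent or not. Finally, a rule application is a full step.
\end{proof}

In a derivation, a \emph{move} leads from a term to any parent or new term of the step that created it. At most $w^j$ terms are within $j$ moves of a given term. The \emph{ancestors} of $X$ are the steps that create a term within finitely many moves of $X$. By restriction, any set of steps that contains the creators of all its parents can be applied first.

The next two lemmas express the effect of stickiness: joined terms are inherited, and all other terms can be split into independent copies.

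\begin{lemma}\label{lem:inherit}
Let $\sigma$ be a step of a derivation of $A$, and $t\in\st(\sigma)$. Every atom of $A$ with a term in $\new(\sigma)$ contains $t$. Every step $\sigma'$ with its body in $A$ and a parent in $\new(\sigma)$ has $t\in\st(\sigma')$.
\end{lemma}

\begin{proof}
Restricting to all terms except $t$ deletes $\sigma$, and hence its new terms. This proves the first claim. If $t\notin\st(\sigma')$, starring $t$ in the body of $\sigma'$ gives atoms of $A$ that contradict the first claim.
\end{proof}

A \emph{$P$-atom} is an atom that remains legal when all its terms outside $P$ are starred.

\begin{lemma}\label{lem:lift}
Let $p:\sk{\hat F}\to\sk F$ be a homomorphism under which no term of $P$ has a preimage other than itself. Suppose that every $P$-atom of $F$ has a preimage. Then so does every $P$-atom of $\sk F$, and every step $\sigma$ applicable to $\sk F$ with $\st(\sigma)\subseteq P$ is the image of a step applicable to $\sk{\hat F}$.
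\end{lemma}

\begin{proof}
The body of such a step consists of $P$-atoms. Any preimages of these atoms agree on repeated variables, whose values lie in $P$. They therefore define a preimage of the step. The claim on atoms follows by induction: a $P$-atom can only weaken a $P$-atom, and by \eqref{S} it can only be output by a silent step $\sigma$ with $\st(\sigma)\subseteq P$.
\end{proof}

\subsection{Rigid Sketches}

An extension $A$ of $N$ is \emph{rigid} if every homomorphism over $N$ from $A$ to an extension of $N$ is an embedding. Rigid extensions are the parts of a finitely universal model that cannot be avoided.

\begin{lemma}\label{lem:rigid}
\begin{enumerate}[label=(\alph*)]
\item Every extension of $N$ maps over $N$ to a rigid one.
\item If $N\leq B\leq A$ and $A$ is a rigid extension of $N$, then so is $B$.
\item In a derivation of a rigid extension, the steps whose parents lie in a given set of $s$ terms create at most $w|\rs|(s+2)^w$ terms.
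\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among the extensions to which it maps, choose one with the fewest terms and then with the most atoms. The target of any further homomorphism can be restricted to the image, so that homomorphism is an embedding.

(b) A homomorphism from $B$ extends to $A$ by pushout.

(c) If two steps differed only in the names of their new terms, the prefix ending with the second would map non-injectively to itself. This contradicts (b).
\end{proof}

\begin{lemma}\label{lem:limit}
Let $E$ be a database, and let $N\leq N_1$ satisfy $N\subseteq\sk E\subseteq N_1$. There are rigid extensions $M_0,M_1,\dots$ of $N$, each a restriction of the next, whose union is $\sk J$ for a set $J$ of full atoms that satisfies $\rs$.

Each $M_i$ maps injectively over $N$ to $\sk{J'}$, for every finitely universal model $J'$ of $E$. If $N=\sk E$, then $J$ is a finitely universal model of $E$.
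\end{lemma}

\begin{proof}
Let $M_0=N$. Given $M_i$, apply one copy of each applicable step, push out along $N\subseteq\sk E$, and take a filling $E^+$. Push $\sk{E^+}$ out along $\sk E\subseteq N_1$, and map the result to a rigid extension $M_{i+1}$ of $N$. The composite map $M_i\to M_{i+1}$ is an embedding, which we turn into an inclusion by renaming. In $M_{i+1}$, every atom of $M_i$ weakens a full atom, and every step applicable to $M_i$ has a witness. So the full atoms of the union form the required set $J$.

By Lemma~\ref{lem:calc}(d), $M_i$ maps over $N$ to $\sk{J'}$ for every model $J'$ of $E$. This proves the last claim. If $J'$ is finitely universal, the image maps on to the sketch of a chase prefix of $E$, and from there to an extension of $N$. By rigidity, the first map is injective.
\end{proof}

\subsection{Closures and Costs}

A sketch can have several derivations, which need not agree on which terms depend on which. We need a measure that is independent of this choice.

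Let $N\leq B_i\leq A$ for $i=1,2$. Restricting to $\dom(B_2)$ gives $N\leq B_1\cap B_2\leq B_2$, and shows that $B_1\cap B_2$ has all the terms common to $B_1$ and $B_2$. Hence, for $X\subseteq\dom(A)$, there is a least $B$ with $N\leq B\leq A$ and $X\subseteq\dom(B)$. We call it the \emph{closure of $X$ over $N$}. Its \emph{size} is the number of its terms outside $N$. In every derivation of the closure, all steps are ancestors of $X$.

\begin{definition}
Let $N\leq A$ and $X\subseteq\dom(A)$, and let $Z$ be disjoint from $\dom(N)$. Then $\cost_{N,A}(Z,X)$ is the least value of $|\dom(B_2)\setminus\dom(B_1)|$ subject to
\[
N\leq B_1\leq B_2\leq A,\qquad Z\cap\dom(B_1)=\emptyset,\qquad X\subseteq\dom(B_2).
\]
\end{definition}

Informally, we do as much work as possible without $Z$, and count the terms still needed to reach $X$. The cost does not increase when $A$ is extended, when we push out, or when we restrict to a set $Y$ with $X\subseteq\dom(A|Y)$.

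Let $f(a)=(aw)^{a+1}$.

\begin{lemma}\label{lem:cheap}
Let $a\geq1$ and $|X|\leq w$, and consider a derivation of $A$ from $N$. Suppose that every step $\sigma$ satisfies $\cost_{N',A}(\new(\sigma),X)\leq a$, where $N'$ is the prefix before $\sigma$. Then the closure of $X$ over $N$ has size at most $f(a)$.
\end{lemma}

\begin{proof}
Let $C$ be the closure, and $t$ a term of $C$ outside $N$. Take optimal $B_1,B_2$ for the step creating $t$. Then $C\subseteq B_2$, so $C^t=C\cap B_1\leq C$ omits $t$ and omits at most $a$ terms of $C$ in total.

We construct sketches $C=C_0\supseteq C_1\supseteq\cdots$, where $C_i$ is the closure of a set $X_i$ of terms outside $N$. Start with $X_0=X\setminus\dom(N)$. Let $C_{i+1}=C_i\cap\bigcap_{t\in X_i}C^t$. Fix a derivation of $C_i$ from $C_{i+1}$, and let $X_{i+1}$ consist of its parents in $\dom(C_{i+1})\setminus\dom(N)$. Then $C_{i+1}$ is the closure of $X_{i+1}$. Otherwise, applying this derivation directly after that closure would give a smaller closure of $X_i$.

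Round $i$ removes at most $a|X_i|$ terms, and $|X_{i+1}|\leq aw|X_i|$. If $C^t$ omits a term of $C_i$, it omits a term of $X_i$, and that term is removed in round $i$. Thus $C_a\subseteq C^t$ for all $t$, that is, $C_a=N$. At most $\sum_{i=1}^a(aw)^i\leq f(a)$ terms were removed.
\end{proof}

\section{Forcing Infinite Bicliques}\label{sec:pump}

We now identify a finite condition that forces a pattern to occur infinitely often. Two such patterns, combined by a rule, will give a biclique.

\subsection{Situations}

A \emph{pattern} $(C,K)$ is a sketch $C$ with at most $w$ terms, together with a set $K\subseteq\dom(C)$. The other terms of $C$ are \emph{free}. A \emph{match} is a homomorphism from $C$ over $K$. As an argument of $\cost$, a match stands for its set of values.

\begin{definition}
A \emph{situation} for $(C,K)$ is a tuple $s=(N,\tau,A,\mu)$ such that:
\begin{itemize}
\item the \emph{base} $N$ is $\sk I$ for a database $I$ with $K\subseteq\dom(I)$;
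\item the \emph{anchor} $\tau$ is a non-silent step applicable to $N$, and each atom of $\out(\tau)$ weakens a full atom of some extension of $N+\tau$;
\item $N+\tau\leq A$, and $\mu$ is a match in $A$.
\end{itemize}
A \emph{test} of $s$ is a triple $(N^\circ,B,e)$, where $N\leq N^\circ$, $N^\circ+\tau\leq B$, and $e:A\to B$ is a homomorphism over $N+\tau$. Its value is $\cost_{N^\circ,B}(\new(\tau),e\mu)$. The \emph{cost} of $s$ is the least value of a test.
\end{definition}

Restricting a test to $e(\dom(A))$ does not increase its value. So the cost of a situation is computable by finite search. Rigid sketches supply expensive situations, as follows.

\begin{lemma}\label{lem:tosit}
Let $E_0\leq N'$, let $A=N'+\sigma+\sigma_1+\dots+\sigma_q$ be a rigid extension of $E_0$, and let $\mu$ be a match in $A$. Let $s=(N,\tau,N+\tau+\sigma_1+\dots+\sigma_q,\mu)$ be a situation, where $\tau$ is $\sigma$, possibly with stars replaced by terms. Suppose that $N\cup N'$ lies in an extension $N_1$ of $E_0$ that contains no new term of $\tau,\sigma_1,\dots,\sigma_q$. Then $s$ has cost at least $\cost_{N',A}(\new(\sigma),\mu)$.
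\end{lemma}

\begin{proof}
Take a test $(N^\circ,B,e)$ and push it out along $N\subseteq N_1$, which does not increase its value. Now $E_0\leq N^\circ$ and $N'\subseteq N^\circ$. Extended by the identity on $N'$, the map $e$ is a homomorphism from $A$ to $B$ over $E_0$, hence an embedding. Restrict an optimal pair $B_1,B_2$ to $e(\dom(A))$ and pull it back. This gives an admissible pair for $\cost_{N',A}(\new(\sigma),\mu)$.
\end{proof}

\subsection{Infinitely Many Matches}

For finite sketches containing the terms of $K$, write $N\equiv_KN'$ if each maps over $K$ to an extension of the other. By pushout, this is an equivalence relation. It implies $N|K=N'|K$.

\begin{theorem}\label{thm:pump}
One can compute numbers $k_0\leq\dots\leq k_w$ with the following property. Suppose that a pattern $(C,K)$ with $m$ free terms has a situation with base $N_0$ and cost greater than $k_m$. Then there is a database $E$ with $\sk E\equiv_KN_0$ such that the pattern has infinitely many matches in $\sk J$, for every finitely universal model $J$ of $E$.
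\end{theorem}

The idea is to put many independent atoms in $E$. An expensive situation can then be replayed at any step of the same type as its anchor, and the replay reveals a later expensive step.

\begin{proof}
We use induction on $m$. If $m=0$, every match lies in the base and every cost is $0$, so we set $k_0=1$.

Let $m\geq1$, let $\tau_0$ be the given anchor, and call a situation for $(C,K)$ \emph{relevant} if its base is $\equiv_KN_0$. Suppose that a relevant situation of cost greater than $k_{m-1}$ sends a free term into its base. Replace that term by its value, add the value to $K$, and conclude by induction. From now on, assume that this does not happen.

\medskip\noindent\emph{Types.}
The \emph{type} of a situation consists of its anchor $\tau$ and of the following collection, up to renaming the terms outside $K$. The collection contains those sets of atoms on $K\cup\pa(\tau)$ and $w$ auxiliary terms that map, over $K\cup\pa(\tau)$, to an extension of the base. The number of types has a computable bound $T$.

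Let $a_0=k_{m-1}$, $a_{i+1}=f(a_i)+w$ and $k_m=a_T$. For each type, consider the supremum of the costs of its relevant situations. One of the $T+1$ intervals $(a_i,a_{i+1}]$ with $i\leq T$ contains no such supremum. Let $a$ be its left end, and call a type \emph{heavy} if it has a relevant situation of cost greater than $a$. The given situation has a heavy type.

For each heavy type, choose a relevant \emph{representative} $(N,\tau,A,\mu)$ of cost greater than $f(a)+w$, with as few terms outside $N+\tau$ as possible. It has three properties.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item The match sends no free term into $N$.
\item No test sends a term outside $N+\tau$ into $N^\circ$.
\item No step $\sigma$ of a derivation of $A$ from $N+\tau$ has a term of $\dom(N)\setminus K$ in $\st(\sigma)$.
\end{enumerate}
Property (R1) is our assumption. If a test violates (R2), restrict $B$ to $\dom(N^\circ)\cup e(\dom(A))$, and push it out to the sketch of a filling of $N^\circ$. This gives a relevant situation of the same type with fewer terms outside base and anchor. Its tests compose with $e$ to give tests of the representative, so its cost is no smaller. This contradicts minimality.

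Suppose that a term $t$ violates (R3). By (R1) and Lemma~\ref{lem:inherit}, the steps $\sigma$ with $t\in\st(\sigma)$ create neither a value of $\mu$ nor a parent of a remaining step. We can therefore delete them. Tests of the result extend to $A$ by pushout, so the cost does not drop. This again contradicts minimality.

\medskip\noindent\emph{The model.}
Let $r$ be $w^{w+2}$ plus the largest number of atoms in the base of a representative. For each $\gamma\in N_0|K$, form $r$ \emph{reserve atoms} by replacing the stars of $\gamma$ with fresh terms, all distinct. Let $G$ be the set of reserve atoms, $N_G=\sk{N_0\cup G}$ and $E_0=N_G+\tau_0$. By Lemma~\ref{lem:calc}(e), $N_G$ maps over $N_0$ to an extension of $N_0$.

Let $E$ consist of the database generating $N_0$, of $G$, and of full atoms, taken from an extension of $N_0+\tau_0$, that weaken to the atoms of $\out(\tau_0)$. Then $\sk E\equiv_KN_0$, and $\sk E$ lies between $E_0$ and an extension of $E_0$. Lemma~\ref{lem:limit} gives rigid extensions $M_i$ of $E_0$, with union $M$. By that lemma, it suffices to find infinitely many matches in $M$.

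Each $M_i$ has finitely many derivations from $E_0$. By K\H{o}nig's lemma, we can choose one for each $i$ so that each is the restriction of the next. Along this sequence a step changes only by losing stars, so it stabilises. Let $\Delta$ be the linearly ordered set of limit steps, with $\tau_0$ placed in front. The order need not be well-founded. However, for every finite $Y$, the restriction of $\Delta$ to $Y$ derives $M|Y$ from $N_G|Y$.

For $\sigma\in\Delta$, let $N_\sigma$ be the restriction of $M$ to the terms of $N_G$ and of the steps before $\sigma$. For a match $\nu$ in $M|Y$, put
\[
\cost_Y(\sigma,\nu)=\cost_{N_\sigma|Y,\,M|Y}(\new(\sigma),\nu).
\]
Define the type of $\sigma$ as for a situation, using maps into $M$. Finite parts of $M$ map over $N_0$ to extensions of $N_0$, and conversely. Hence $\tau_0$ has the type of the given situation, which is heavy.

\medskip\noindent\textbf{Claim 1.}
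\emph{If $\sigma\neq\tau_0$ and $\cost_Y(\sigma,\nu)>a$, then $\sigma$ has a heavy type.}

Choose $M_i$ containing the terms of $Y$ and of $\sigma$, as well as full atoms that weaken to those of $\out(\sigma)$. Put $N'=N_\sigma|\dom(M_i)$. By restriction, $\cost_{N',M_i}(\new(\sigma),\nu)>a$.

Let $M^\circ$ be a copy of $M$ in which all terms outside $N_\sigma$ have fresh names. Choose a finite set $I$ of full atoms of $M^\circ$ such that $\sk I$ contains $N'$ and an image of each set in the type of $\sigma$. Pushing $M_i$ out along $N'\subseteq\sk I$ gives a situation with anchor $\sigma$. It is relevant, since $N_0\subseteq\sk I\subseteq M^\circ$. It has the type of $\sigma$, since every extension of $\sk I$ maps over $I$ to $M^\circ$. By Lemma~\ref{lem:tosit}, with a finite restriction of $M^\circ$ as $N_1$, its cost exceeds $a$. This proves Claim~1.

\medskip\noindent\textbf{Claim 2.}
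\emph{There is a number $\lambda$ such that every $\sigma\in\Delta$ of heavy type satisfies $\cost_Y(\sigma,\nu)>f(a)+w$, for some match $\nu$ and some set $Y$ of at most $\lambda$ terms that includes those of $\sigma$.}

Rename the representative $(N,\tau,A,\mu)$ of this type so that $\tau=\sigma$, and so that it shares with $M$ only $K$ and the terms of $\sigma$. Let $\sigma_1,\dots,\sigma_q$ derive $A$ from $N+\tau$. We replay these steps in $M$, and then turn the replay into a test.

\emph{The replay.} For each $K$-atom $\alpha$ of $N$, select its own reserve atom, formed from the trace of $\alpha$ on $K$. By the choice of $r$, we can ensure that no fresh term of a selected atom is within $w+1$ moves of $\pa(\sigma)$ in $\Delta$. Let $G'$ be the set of selected atoms, and $F$ the set of their fresh terms.

Let $\hat\alpha$ be the atom selected for $\alpha$, starred wherever $\alpha$ is. Let $p$ send the fresh terms of $\hat\alpha$ to the corresponding terms of $\alpha$, and fix all terms outside $F$. Start from
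\[
\hat A_0=\sk{\{\hat\alpha\}_\alpha\cup\out(\sigma)}\subseteq M,
\]
and apply Lemma~\ref{lem:lift} repeatedly with $P=K\cup(\dom(A)\setminus\dom(N))$. By (R3), each $\sigma_j$ has a preimage $\hat\sigma_j$ with the same new terms. Put $\hat A_j=\hat A_{j-1}+\hat\sigma_j$. By (R1), $\mu$ is a match in $\hat A_q$. By Lemma~\ref{lem:calc}(d), the inclusion of $\hat A_0$ extends to a homomorphism $\varphi:\hat A_q\to M$.

Let $j$ be the first index such that $\varphi$ sends a new term of $\hat\sigma_j$ into $N_\sigma$, or $j=q$ if there is none. Let $Y$ consist of $K$, $F$, the terms of $\sigma$, and $\varphi(\dom(\hat A_j))$. Its size is bounded in terms of the finitely many representatives. The terms of $N_\sigma|Y$ are those of $K\cup\pa(\sigma)\cup F$ and at most $w$ others.

\emph{Mapping the past back.} We construct a homomorphism $\psi$ from $N_\sigma|Y$ to an extension $N^\circ$ of $N$. It will fix $K\cup\pa(\sigma)$ and agree with $p$ on the atoms $\hat\alpha$.

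Let $O$ be the least subset of $Y$ that contains $\pa(\sigma)$ and $(Y\cap\dom(N_G))\setminus F$, and is closed under moves within $Y$. No move starts from a term of $N_G$. Hence a shortest sequence of moves from $\pa(\sigma)$ has all its inner terms among the $w$ others, and has length at most $w+1$. Thus $O\cap F=\emptyset$.

It follows that $M|O$ has at most $w$ terms outside $K\cup\pa(\sigma)$. By equality of types, it maps over $K\cup\pa(\sigma)$ to an extension of $N$. Also, $G'$ maps to a filling of $N$, by sending the atom selected for $\alpha$ to a full atom that weakens to $\alpha$. The two maps overlap only on $K$. Together they map $\sk{M|O\cup G'}$ to an extension of $N$.

In the derivation of $N_\sigma|Y$ from $N_G|Y$, the steps that create terms of $O$ can be applied first. By Lemma~\ref{lem:calc}(a), their result lies in $\sk{M|O\cup G'}$. Pushing out the remaining steps gives $\psi$.

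\emph{The test.} Push $M|Y$ out along $\psi$. This extends $\psi$ to a homomorphism $M|Y\to B$, with $N^\circ+\tau\leq B$. Let $e$ be the identity on $N+\tau$, and $\psi\varphi$ on the new terms of $\sigma_1,\dots,\sigma_j$. Then $ep=\psi\varphi$ on $\hat A_j$. So $e(\out(\sigma_i))\subseteq B$ for $i\leq j$, and $e$ is a homomorphism on $N+\tau+\sigma_1+\dots+\sigma_j$.

By pushout, $e$ extends to a test. By (R2), $\varphi$ therefore sends no new term into $N_\sigma$. Hence $j=q$, and $(N^\circ,B,e)$ is itself a test. As pushouts do not increase costs,
\[
\cost_Y(\sigma,\varphi\mu)\geq\cost_{N^\circ,B}(\new(\tau),e\mu)>f(a)+w.
\]
This proves Claim~2.

\medskip\noindent\emph{Counting.}
Let $\sigma$ have a heavy type, and take $Y$ and $\nu$ from Claim~2. In $M|Y$, the closure of the values of $\nu$ over $N_\sigma|Y+\sigma$ has size greater than $f(a)$. By Lemma~\ref{lem:cheap}, some later step $\sigma'$ has $\cost_Y(\sigma',\nu)>a$. By Claim~1, it has a heavy type. Starting from $\tau_0$, we obtain infinitely many steps of heavy type.

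Each such step is an ancestor of its match in the derivation of $M|Y$, for otherwise the cost would be $0$. So one of its new terms is within $\lambda$ moves of that match. A given match has only finitely many terms within $\lambda$ moves. Hence $M$ has infinitely many matches.
\end{proof}

\subsection{Obstructions}

Put $k=k_w$, and call a situation \emph{expensive} if its anchor is full and its cost exceeds $k$.

\begin{definition}
A \emph{conflict} is a pair of sketches $C_1,C_2$ such that some step applicable to $\sk{C_1\cup C_2}$ has all their terms as parents. An \emph{obstruction} is a conflict together with expensive situations for $(C_1,K)$ and $(C_2,K)$ that have the same base, where $K=\dom(C_1)\cap\dom(C_2)$.
\end{definition}

The next proposition is the only place where the shape of heads matters.

\begin{proposition}\label{prop:biclique}
If $\rs$ is clique-headed and has an obstruction, then there is a database all of whose finitely universal models contain an infinite biclique.
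\end{proposition}

\begin{proof}
Theorem~\ref{thm:pump} gives databases $E_1,E_2$ with $\sk{E_1}\equiv_K\sk{E_2}$. Rename them to share only $K$, and let $D=E_1\cup E_2$. Then $D$, and hence every chase prefix of $D$, maps over $E_i$ to every model of $E_i$. A finitely universal model $J$ of $D$ is therefore a finitely universal model of each $E_i$.

So some free term of $C_1$, and some free term of $C_2$, take infinitely many values under matches in $\sk J$. Any match of $C_1$ combines with any match of $C_2$, and sends the step of the conflict to a step applicable to $\sk J$. The two terms are assigned to frontier variables, which share a head atom. Their values thus share an atom of $J$.
\end{proof}

\section{Decidability of \btsp-Recognition and Core Chase Termination}\label{sec:decide}

We now show that treewidth is bounded when there is no obstruction below a computable size.

Let $A$ be a rigid extension of $\sk D$. Put $L_0=\sk D$. Let $L_{j+1}$ be a maximal sketch with $L_j\leq L_{j+1}\leq A$ that is derived from $L_j$ by steps whose parents lie in $L_j$. These layers form a derivation $\Delta$ of $A$. The \emph{depth} of a term is the first $j$ such that it occurs in $L_j$. The depth of a set of terms is their maximum depth, with $\dep(\emptyset)=0$.

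\subsection{Deep Matches Give Small Situations}

\begin{lemma}\label{lem:deep}
There are numbers $c,n$, computable from $\rs$, with the following property. Let $D^+$ be a filling of $A$, and let $\mu$ be a match of $(C,K)$ in $A$ with a value of depth greater than $\dep(K)+c$. Then some $I_0\subseteq D^+$ has at most $n$ terms and is such that, whenever $I_0\subseteq I\subseteq D^+$, the pattern has an expensive situation with base $\sk I$ and at most $n$ other terms.
\end{lemma}

\begin{proof}
Put $c=w^{f(k)+1}+1$, and let $X$ be the set of values of $\mu$. For $\dep(K)<j<\dep(X)$, let $B_j\neq L_j$ be the closure of $X$ over $L_j$. Restricting $\Delta$ gives a derivation of $B_j$ from $L_j$. Its first step has a parent of depth exactly $j$, since otherwise $L_j$ would not be maximal. If $B_j$ has size at most $f(k)$, this parent is within $f(k)$ moves of $X$ in $\Delta$. Fewer than $c$ terms are that close to $X$, and there are at least $c$ values of $j$. So some $B=B_j$ has size greater than $f(k)$.

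Move initial steps into the base until the number of remaining terms lies in $(f(k),f(k)+w]$. Over this larger base, $B$ is still the closure of $X$. By Lemma~\ref{lem:cheap}, we can write $B=N'+\sigma+\sigma_1+\dots+\sigma_q$, where $\cost_{N',B}(\new(\sigma),X)>k$, $K\subseteq\dom(N')$, and at most $f(k)+w$ terms lie outside $N'$. Give these terms fresh names, in $B$ and in $\mu$. By Lemma~\ref{lem:rigid}(b), $B$ is rigid.

The body of $\sigma$ consists of weakenings of atoms of $D^+$. So $\sigma$ can be completed to a full step $\tau$ applicable to $\sk{D^+}$. Let $W$ consist of the values of $\mu$ and the terms of $\tau,\sigma_1,\dots,\sigma_q$. Choose a minimal $I_0\subseteq D^+$ with $I_0\tr W=D^+\tr W$. The sizes of $W$ and $\dom(I_0)$ have a computable bound $n$.

For $I_0\subseteq I\subseteq D^+$, we have $\sk{D^+}|W\subseteq\sk I$. Restriction to $W$ then shows that
\[
(\sk I,\ \tau,\ \sk I+\tau+\sigma_1+\dots+\sigma_q,\ \mu)
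\]
is a situation. It is expensive by Lemma~\ref{lem:tosit}, with $E_0=\sk D$ and $N_1=\sk{D^+}$.
\end{proof}

Call a situation \emph{small} if it has at most $3n$ terms, and an obstruction small if both its situations are. Up to renaming, there are finitely many candidates, and their costs are computable. Hence the existence of a small obstruction is decidable.

\subsection{Treewidth}

In this subsection we assume that there is no small obstruction. A \emph{step} now means a step of $\Delta$ or a silent step applicable to $A$. We order steps as in $\Delta$, with the silent ones last.

The \emph{bag} of a step $\sigma$ is $\pa(\sigma)\cup\new(\sigma)$, and its \emph{level} is $|\st(\sigma)|$. We also count $\dom(D)$ as a bag, of level $-1$. The terms of any atom of $A$ lie in one bag. The \emph{sources} of a step are $\dom(D)$ and the bags of the steps that create its parents.

The next lemma says that a step cannot connect deep terms that were not already connected.

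\begin{lemma}\label{lem:sep}
Let $\sigma$ be a step, $K\subseteq\st(\sigma)$, and $u,v$ parents of $\sigma$ of depth greater than $\dep(K)+c$. There is a sequence of terms from $u$ to $v$ whose inner terms lie in $\st(\sigma)\setminus K$, and in which consecutive terms share a source of $\sigma$.
\end{lemma}

\begin{proof}
Suppose not. Put $P=\st(\sigma)$ and $X=\pa(\sigma)$. Let $U$ consist of $u$ and the terms of $P\setminus K$ that such sequences reach from $u$. Divide the sources into those that meet $U$ and the others. Let $F_1$ and $F_2$ be the traces on $X$ of their respective atoms, that is, of $D$ or of the outputs of their steps. By restriction, $A|X=\sk{F_1\cup F_2}$. Moreover, $u$ does not occur in $F_2$, $v$ does not occur in $F_1$, and every term of $P$ that occurs in both lies in $K$.

Give fresh names to the terms of $F_2$ outside $P$, and let $p$ undo this renaming. By Lemma~\ref{lem:lift}, $\sigma$ has a preimage $\hat\sigma$ applicable to the new $\sk{F_1\cup F_2}$. By Lemma~\ref{lem:calc}(a), the sketches $C_i=\sk{F_i}|\pa(\hat\sigma)$ form a conflict. Their common terms lie in $K$. The map $p$ gives matches of $C_1$ and $C_2$ in $A$, with $u$ and $v$ among their respective values. Apply Lemma~\ref{lem:deep} to both matches, with the same filling, and let $I$ be the union of the two sets $I_0$. This gives a small obstruction.
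\end{proof}

\begin{proposition}\label{prop:tw}
If there is no small obstruction, the treewidth of $A$ is bounded by a polynomial in $|\dom(D)|$ that depends only on $\rs$.
\end{proposition}

\begin{proof}
Let $G_\ell$ be the union of the cliques on the bags of level at most $\ell$. By Lemma~\ref{lem:inherit}, its vertices are the terms of $D$ and those created at level at most $\ell$. A \emph{$j$-block} is a connected component of the subgraph induced by the terms of depth at least $j$. For a $j$-block $Q$, let $Q^r$ be the set of terms of depth less than $j+r$ that belong to $Q$ or are adjacent to it.

Call a set \emph{polynomial} if its size is bounded by a polynomial in $|\dom(D)|$ that depends only on $\rs$ and on the constants involved, such as $r$, but not on $j$. We prove by induction on $\ell$:
\begin{equation}\tag{H$_\ell$}
\text{for each constant $r\geq0$, the set $Q^r$ is polynomial for every block $Q$ of $G_\ell$.}
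\end{equation}
This suffices. Place each $(j+1)$-block of $G_w$ below the $j$-block containing it, for $j\geq0$. The sets $Q^1$ then form a tree decomposition of each component of $G_w$.

The case $\ell=-1$ is trivial, so let $\ell\geq0$. The terms of $Q^{r+1}\setminus Q^r$ belong to $D$ or have their parents in $Q^r$. By Lemma~\ref{lem:rigid}(c), we only need to bound $Q^0$. By the same lemma, the terms of depth below any constant form a polynomial set.

Write $G=G_{\ell-1}$, and call its terms and bags \emph{lower}. For $|P|=\ell$, a \emph{$P$-step} is a step $\sigma$ with $\st(\sigma)=P$. Its bag is a \emph{$P$-bag}, and its new terms are \emph{$P$-terms}. Every $P$-bag contains $P$, and $P$-terms have depth greater than $\dep(P)$. By Lemma~\ref{lem:inherit}:
\begin{itemize}
\item the terms of $P$ are lower;
\item each source of a $P$-step is a lower bag or an earlier $P$-bag;
\item within $G_\ell$, $P$-terms occur only in $P$-bags.
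\end{itemize}

Put $b=wc$. Given $P$ and $i>b+c$, choose $d\in\{i,i-c,\dots,i-b\}$ such that no term of $P$ has its depth in $[d-c,d)$. Apply Lemma~\ref{lem:sep}, with $K$ the set of terms of $P$ of depth less than $d$. Any two parents of a $P$-step that have depth at least $d$ are then linked through its sources, with inner terms in $P$ and of depth at least $d$. We draw two consequences.

\medskip\noindent\textbf{Fact 1.}
\emph{For $j>b+c$, the lower terms of a $j$-block of $G_\ell$ lie in one $(j-b)$-block of $G$.}

Cut a path in the block at its lower terms. Each segment is an edge of $G$, or uses only $P$-bags for a single $P$. In the second case, choose $d$ for $P$ and $i=j$, and add the $P$-bags to $G$ in order. No addition merges two $d$-blocks, since the parents of depth at least $d$ are already connected. So the ends of the segment lie in one $d$-block of $G$.

\medskip\noindent\textbf{Fact 2.}
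\emph{Let $r\geq1$ be a constant, and $Q'$ an $i$-block of $G$. The lower terms of depth less than $i+r$ that share a bag of level at most $\ell$ with a term of $Q'$ form a polynomial set.}

Let $y$ be such a term, sharing a bag with $u\in Q'$. Lower bags are covered by (H$_{\ell-1}$), so suppose that it is a $P$-bag. Put $i'=\min(i,\dep(y))$. If $i'\leq b+c$, then $y$ has depth below a constant. Otherwise, choose $d$ for $P$ and $i'$.

Any two lower terms of depth at least $d$ in a $P$-bag are joined by a path in $G$ whose inner terms lie in $P$ and have depth at least $d$. This follows by induction on the order of the $P$-steps, replacing each link through an earlier $P$-bag by such a path. So $u$ and $y$ are joined in $G$ by a path of length at most $w+1$, all of whose terms have depth at least $i'-b$.

Follow this path from $u$. It stays in $Q'$, or leaves through a term $u_1\in(Q')^0$. It then stays in the $\dep(u_1)$-block of $u_1$, or leaves that block in the same way, and so on. By (H$_{\ell-1}$), at most $w+1$ choices from polynomial sets determine the last block $Q''$. Since $y\in(Q'')^{r+b}$, Fact~2 follows.

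\medskip
Let $S_P$ be the set of terms of depth at most $\dep(P)+c$ that occur in $P$-bags. This set is polynomial. For $P=\emptyset$, its terms have constant depth. Otherwise, Fact~2 bounds its lower terms, when applied to the $\dep(P)$-block of a deepest term of $P$. Its $P$-terms lie in $c$ layers and have their parents in $S_P$, so Lemma~\ref{lem:rigid}(c) bounds them too.

Now let $Q$ be a $j$-block of $G_\ell$. We may assume $j>b+c$. Let $\Lambda$ be the set of lower terms of $Q^0$ that are adjacent to a lower term of $Q$. By Facts~1 and~2, $\Lambda$ is polynomial.

Let $y\in Q^0\setminus\Lambda$. Then $y$ lies in a $P$-bag that meets $Q$, for some $P$. We have $\dep(P)<j$, since otherwise $y$ would be lower and adjacent to a term of $P\cap Q$. If $Q$ has no lower term, there is only one possible $P$. If it has one, follow a path in $Q$ from this bag to the first lower term. That term lies in a $P$-bag, so $P\subseteq\Lambda$. In both cases there are polynomially many possible $P$, which accounts for all $y\in S_P$.

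It remains to consider $\dep(P)+c<\dep(y)<j$. Call a term \emph{high} if its depth exceeds $\dep(P)+c$, and add the $P$-bags to $G$ in order. By Lemma~\ref{lem:sep} with $K=P$, the high parents of each step are already pairwise adjacent. So an addition never merges $j$-blocks, and never gives an existing $j$-block a new high neighbour. It can only enlarge a block or start a new one.

In the resulting graph, $y$ is adjacent to a $j$-block contained in $Q$. This block did not grow from a block of $G$, because $y\notin\Lambda$. It was therefore started by a $P$-step, and consists of $P$-terms. So it is all of $Q$, and $y$ is one of the at most $w$ parents of that step. This bounds $Q^0$.
\end{proof}

\subsection{The Algorithms}

\begin{proof}[Proof of Point~1 of Theorem~\ref{thm:main}]
Search for a small obstruction. If there is one, Proposition~\ref{prop:biclique} gives the second alternative, and $\rs$ is not \btsp. Otherwise, let $D$ be any database, and apply Lemma~\ref{lem:limit} with $E=D$ and $N=\sk D$. It gives a finitely universal model of $D$ each of whose finite subsets lies in a rigid extension of $\sk D$. By Proposition~\ref{prop:tw} and compactness of treewidth, this model has polynomial treewidth.
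\end{proof}

\begin{proof}[Proof of Point~2 of Theorem~\ref{thm:main}]
Search for a small expensive situation for a pattern $(C,\emptyset)$. If there is one, Theorem~\ref{thm:pump} gives a database with no finite universal model. Otherwise, apply Lemma~\ref{lem:deep} to the pattern $(\sk{\{\alpha\}},\emptyset)$, for each atom $\alpha$ of a rigid extension of $\sk D$. It shows that all terms have depth at most $c$. By Lemma~\ref{lem:rigid}(c), the rigid extensions of $\sk D$ have polynomial size. The model of Lemma~\ref{lem:limit} is then finite, and hence universal.
\end{proof}

\section{Undecidability for Weakly Sticky Rules}\label{sec:weak}

Weakly sticky rules extend sticky rules and retain decidable BCQ entailment \cite{CGP}. We only need one sufficient condition for membership: every repeated body variable occurs at some position to which no existential variable can propagate. The reduction parses words with Datalog rules, as in \cite{Shmueli}.

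\begin{proof}[Proof of Point~3 of Theorem~\ref{thm:main}]
It is undecidable whether a context-free grammar in Chomsky normal form, with alphabet $\Sigma$ and start symbol $S$, generates $\Sigma^+$. Given such a grammar, take the following rules, for $a\in\Sigma$, $b\in\Sigma\cup\{\#\}$, and productions $X\to a$ and $X\to YZ$:
\begin{align*}
\p E_a(x,y)&\to\p N_X(x,y) & \p N_Y(x,y),\p N_Z(y,z)&\to\p N_X(x,z)\\
\p E_a(x,y)&\to\p{Path}(x,y) & \p{Path}(x,y),\p{Path}(y,z)&\to\p{Path}(x,z)\\
\p{Path}(x,x)&\to\p{Err}(x) & \p E_\#(x,y),\p E_\#(y,z)&\to\p{Err}(x)
\end{align*}
\begin{align*}
\p E_\#(x,y),\p N_S(y,y'),\p E_\#(y',z)&\to\p{Err}(x)\\
\p T(x,u,v),\p E_b(x,y)&\to\exists v'\,\p T(y,v,v')\\
\p T(x,u,v),\p E_b(x,y),\p{Err}(z)&\to\p T(y,v,v)\\
\p T(x,u,v),\p T(x',u',v')&\to\p L(v,v').
\end{align*}
The existential variable only reaches $\p L$ and the last two positions of $\p T$, so this set is weakly sticky.

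Suppose that the grammar generates $\Sigma^+$, and let $D$ be a database. If its $\p E_b$-edges form no directed cycle, the chase terminates, because the existential rule advances along an edge. If they form a cycle, an $\p{Err}$-atom is derived. Indeed, the cycle either avoids $\#$, or spells a word of $\Sigma^*$ between two successive traversals of $\#$-edges. The closure of $D$ under the Datalog rules then satisfies the existential rule as well. In both cases, $D$ has a finite universal model.

Suppose instead that the grammar misses a word $s\in\Sigma^+$. Let $D$ consist of a simple cycle labelled $\#s$ and an atom $\p T(x_0,v_0,v_1)$, where $x_0$ lies on the cycle and $v_0,v_1$ are two further terms. No $\p{Err}$-atom is derived, so in a chase prefix the last two positions of $\p T$ form an acyclic graph. Every model has an infinite walk $v_0,v_1,\dots$ in these positions. In a finitely universal model its terms are distinct, and $v_1,v_2,\dots$ form an infinite $\p L$-clique. Thus the rule set is not \btsp, and the core chase does not terminate on $D$.
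\end{proof}

\section{Conclusion}

For constant-free single-head sticky rules, an infinite biclique is the only obstacle to finitely universal models of finite treewidth, and one can decide whether some database forces it. Core chase termination is also decidable, with arbitrary heads. Neither result extends to weakly sticky rules.

Three questions remain. First, our algorithms are not elementary, because the constants of Theorem~\ref{thm:pump} are towers of exponentials, and the exact complexity is open. Second, Point~1 does not cover arbitrary heads, where two frontier terms may be connected only through a witness shared by many rule applications. Third, we do not decide the version of \bts{} that asks for universal rather than finitely universal models, although a negative answer of our algorithm excludes that version too.

\end{document}
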